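# Covering Numbers for Diffusion Kernels by Repeated Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, elementary proof is given of the covering number bound of Lafferty and Lebanon for the heat kernel on a compact Riemannian manifold. After a brief period of diffusion, a function in the unit ball is determined to within distance one half by its rounded averages over small cells. Repeating this step yields the bound, without estimates on eigenvalues, eigenfunctions or the size of the heat kernel. The argument needs no curvature assumption, and it is uniform in the accuracy and the diffusion time as both tend to zero. The companion bound on Rademacher averages follows in a few lines.

**Keywords:** Kernels, heat equation, covering numbers, Poincaré inequality, Rademacher averages.

## 1 Introduction

The heat kernel offers a natural way to apply kernel methods to data on a curved space. Lafferty and Lebanon (2004) proposed it for statistical manifolds, and showed that the resulting hypothesis classes are about as small as those of the Gaussian kernel. Their main result, Theorem 4, concerns the Dirichlet heat kernel $K_t$ on a compact manifold of dimension $d$, volume $V$ and non-negative Ricci curvature. It states that on any sample $\boldsymbol{x}$, the class with weight vectors of norm at most $R$ satisfies

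$$\log \mathcal N(\epsilon,\mathcal F_R(\boldsymbol x)) = O\left(\frac{V}{t^{d/2}}\,\log^{\frac{d+2}{2}}\frac1\epsilon\right). \tag{1}$$

Their proof combines two substantial theorems: the eigenvalue estimates of Li and Yau (1980), and the bound of Guo et al. (2002) on covering numbers in terms of eigenvalues. The latter assumes uniformly bounded eigenfunctions. This already fails on a flat disk, where the normalized radial eigenfunctions grow without bound at the center.

Later treatments are also spectral. Castillo et al. (2014) obtain matching upper and lower bounds on a general class of metric spaces, using Gaussian heat kernel estimates, a localized functional calculus and sampling expansions. Their upper bound requires $t$ to be at least a constant times a power of $\epsilon$. For general kernels, Takhanov (2022) truncates the Mercer expansion and covers the two parts separately, which takes the decay of the expansion as an input.

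In this paper we divide up the diffusion time instead of the spectrum. Diffusion for time $s$ sends the unit ball of $L^2$ into $\exp(O(Vs^{-d/2}))$ balls of radius $\frac12$. If we take $n$ such steps, with $s$ of order $t/n$, the radius falls to $2^{-n}$ and the logarithm of the number of balls is of order

$$n\cdot V\,(n/t)^{d/2}.$$

With $n$ of order $\log(1/\epsilon)$, this is the right side of (1). The only geometric estimate required is the Poincaré inequality on a cube.

The ingredients have clear precedents. Applying the Poincaré inequality on small cells is the classical method behind Weyl's law (Courant and Hilbert, 1953). That covering numbers are submultiplicative under composition is standard (Carl and Stephani, 1990), and repeated halving is a basic tool in the theory of attractors (Zelik, 2022). The closest work in method is that of Koch et al. (2021), who iterate a small gain in regularity to prove exponential instability for inverse problems, including the backward heat equation. Our passage to the supremum norm is modeled on the iteration of De Giorgi (1957) and the multiscale coverings of Birman and Solomyak (1967). The contribution here is a single rounding lemma that drives both iterations, and that gives (1) with its full dependence on $V$ and $t$.

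Section 2 recalls the properties of the heat equation that we use. Section 3 analyzes one step of diffusion, and Section 4 derives the bounds on covering numbers and Rademacher averages. Section 5 compares the argument with the spectral approach.

## 2 The Heat Kernel and Its Hypothesis Class

Throughout, $M$ is a compact Riemannian manifold of dimension $d$ and volume $V$, with smooth and possibly empty boundary. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

We normalize the $L^2$ norm by $\|f\|_2^2=V^{-1}\int_M f^2\,dx$, and write $B_2$ and $B_\infty$ for the closed unit balls of $L^2$ and $L^\infty$. Thus $B_\infty\subset B_2$. For sets of functions, $S+T=\{f+g: f\in S,\ g\in T\}$, so that $|S+T|\le|S|\,|T|$.

### 2.1 Basic Properties

Let $K_t$ be the heat kernel with Dirichlet or Neumann boundary conditions, and let $P_tf(x)=\int_M K_t(x,y)f(y)\,dy$. The kernel is smooth and symmetric, and $P_t\phi_j=e^{-t\mu_j}\phi_j$, where $0\le\mu_1\le\mu_2\le\cdots$ are the eigenvalues of $-\Delta$ and $\{\phi_j\}$ is an orthonormal basis of eigenfunctions. We use three textbook facts (Chavel, 1984, Davies, 1989).

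1. *Semigroup and contraction.* $P_{s+t}=P_sP_t$ and $P_tB_2\subset B_2$. By the maximum principle, $P_tB_\infty\subset B_\infty$.
2. *Boundedness.* $P_tB_2\subset\kappa_tB_\infty$, where $\kappa_t=V\max|K_t|$. We use only that $\kappa_t$ is finite.
3. *Energy.* $\|\nabla P_tf\|_2\le t^{-1/2}\|f\|_2$. Indeed, for $f=\sum_j a_j\phi_j$, Green's formula gives $\|\nabla P_tf\|_2^2=\sum_j\mu_je^{-2t\mu_j}a_j^2$, and $\mu e^{-2t\mu}\le1/t$.

### 2.2 The Hypothesis Class

By the semigroup property, $\Phi(x)=K_{t/2}(x,\cdot)\in L^2(M,dx)$ is a feature map for $K_t$, and $\langle w,\Phi(x)\rangle=P_{t/2}w(x)$. The functions whose weight vectors satisfy $\int_M w^2\,dx\le R^2$ therefore form the class

$$\mathcal F_R=\frac{R}{\sqrt V}\,P_{t/2}B_2. \tag{2}$$

For a sample $\boldsymbol x=(x_1,\dots,x_m)$, let $\mathcal F_R(\boldsymbol x)$ be the restriction of this class to $\boldsymbol x$. The covering number $\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))$ is the least size of an $\epsilon$-cover in the norm $\max_i|f(x_i)|$. We will cover $\mathcal F_R$ in the supremum norm on $M$, which handles all samples at once.

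## 3 One Step of Diffusion

### 3.1 Partitioning the Manifold

All of the geometry enters through the following lemma.

**Lemma 1** *There are constants $a_d>0$ and $s_0=s_0(M)>0$ with the following property. Let $D(s)=a_dVs^{-d/2}$. For $0<s\le s_0$, the manifold can be partitioned into measurable cells, each of volume at least $V/D(s)$, so that the operator $\Pi$ of averaging over each cell satisfies*

$$\|(I-\Pi)P_sf\|_2\le\tfrac14\|f\|_2\qquad\text{for all } f\in L^2. \tag{3}$$

**Proof** Every point has a chart into the half-space $\{z_d\ge0\}$ in which Riemannian and Euclidean lengths agree up to a factor of 2. By compactness there is an $r_0>0$ such that each $p\in M$ lies in such a chart whose image contains all points of the half-space within distance $4\sqrt d\,r_0$ of $p$.

For $r\le r_0$, the open geodesic ball $B(p,r)$ then lies between the Euclidean balls of radii $r/2$ and $2r$ about $p$, intersected with the half-space. Hence its volume is between $cr^d$ and $Cr^d$. It is also contained in a coordinate cube $Q(p)$ of side $4r$, whose Riemannian diameter is at most $8\sqrt d\,r$.

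On a Euclidean cube of side $\ell$, expansion in cosines gives the Poincaré inequality $\min_{b\in\mathbb R}\int(u-b)^2\le(\ell/\pi)^2\int|\nabla u|^2$. Comparing the two metrics, we get, for smooth $u$,

$$\min_b\int_{Q(p)}(u-b)^2\,dx\le Cr^2\int_{Q(p)}|\nabla u|^2\,dx.$$

Now let $r\le r_0/(9\sqrt d)$, and choose a maximal set of points $p_i$ at mutual distances at least $r$. Assign each point of $M$ to the nearest $p_i$, breaking ties by index. The resulting cells satisfy

$$B(p_i,r/2)\subset A_i\subset B(p_i,r)\subset Q(p_i),$$

so each has volume at least $cr^d$. If $x\in Q(p_i)$, then $A_i\subset B(x,9\sqrt d\,r)$. Comparing volumes shows that $x$ lies in at most $C$ of the cubes. Therefore

$$\int_M(u-\Pi u)^2=\sum_i\min_b\int_{A_i}(u-b)^2\le Cr^2\sum_i\int_{Q(p_i)}|\nabla u|^2\le C_1^2r^2\int_M|\nabla u|^2,$$

where $C_1$ depends only on $d$. Take $r=\sqrt s/(4C_1)$, which is admissible for all sufficiently small $s$. The cells have volume at least $cs^{d/2}$, and the energy inequality for $u=P_sf$ gives (3). ■

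### 3.2 Rounding the Averages

Rounding the cell averages leaves only finitely many possibilities. We keep the rounding error separate, because it is small in the supremum norm.

**Lemma 2** *For $0<s\le s_0$ and every $\eta>0$, there is a finite set of functions $S$ with*

$$P_sB_2\subset S+\eta B_\infty+\tfrac14B_2,\qquad \log|S|\le 3D(s)/\eta. \tag{4}$$

**Proof** Given $u\in P_sB_2$, round the value of $\Pi u$ on the $i$th cell toward zero to an integer multiple $\eta m_i$ of $\eta$. Call the resulting function $q$, and let $S$ be the set of all such $q$. The inclusion follows from (3) and

$$u=q+(\Pi u-q)+(u-\Pi u).$$

Write $D=D(s)$. Since $\|q\|_2\le\|\Pi u\|_2\le1$ and each cell has volume at least $V/D$, we have $\sum_i|m_i|\le\sum_im_i^2\le D/\eta^2$. There are at most $D$ cells, so summing over all integer vectors $(m_i)$ gives

$$|S|\le\sum_{(m_i)}\exp\Big(\frac D\eta-\eta\sum_i|m_i|\Big)\le e^{D/\eta}\Big(1+\frac2{e^\eta-1}\Big)^{D}\le e^{3D/\eta}.\qquad ■$$

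## 4 Bounds on Covering Numbers and Rademacher Averages

### 4.1 Covering Numbers

We now iterate Lemma 2. The result is stated as an inequality, so that the dependence on each parameter is visible.

**Theorem 3** *Let $t,R,\epsilon>0$ and put $L=\log\big(e+R/(\epsilon\sqrt V)\big)$. If $t\le s_0L$, then for every sample $\boldsymbol x$,*

$$\log\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))\le C\,\frac{V}{t^{d/2}}\,L^{\frac{d+2}2}, \tag{5}$$

*where $C$ depends only on $d$. If $\mu_1>0$, then (5) holds for all $t>0$ with a constant depending only on $M$.*

**Proof** Let $n=\lceil6L\rceil$ and $s=t/(2n+4)$. Then $s\le s_0$ and $t/2=ns+2s$.

*Halving the radius.* Lemma 2 with $\eta=\frac14$ gives $P_sB_2\subset S+\frac12B_2$, where $\log|S|\le12D(s)$. If $P_{js}B_2\subset T_j+2^{-j}B_2$, then applying $P_s$ gives the same inclusion for $j+1$, with $T_{j+1}=P_sT_j+2^{-j}S$. Starting from $T_0=\{0\}$, we obtain

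$$P_{ns}B_2\subset T_n+2^{-n}B_2,\qquad\log|T_n|\le12\,nD(s). \tag{6}$$

*Changing the norm.* For $k\ge1$, let $S_k$ be the set given by Lemma 2 for time $s_k=s/k^2$ and $\eta=2^k$, so that $\log|S_k|\le3k^d2^{-k}D(s)$. Put $U_0=\{0\}$ and $U_k=P_{s_k}U_{k-1}+4^{1-k}S_k$. Then

$$P_{s_1+\dots+s_k}B_2\subset U_k+4(1-2^{-k})B_\infty+4^{-k}B_2.$$

This follows by induction, because $P_{s_k}$ maps $B_\infty$ into itself and maps $4^{1-k}B_2$ into $4^{1-k}S_k+4\cdot2^{-k}B_\infty+4^{-k}B_2$. Since $\sum_kk^d2^{-k}$ converges, $\log|U_k|\le CD(s)$ for every $k$.

Choose $k$ with $4^{-k}\kappa_{s/3}\le1$, and apply $P_\tau$ with $\tau=2s-(s_1+\dots+s_k)$. As $\sum_k k^{-2}<5/3$, we have $\tau>s/3$, and so $4^{-k}P_\tau B_2\subset B_\infty$. With $U=P_\tau U_k$, this gives

$$P_{2s}B_2\subset U+5B_\infty,\qquad\log|U|\le CD(s). \tag{7}$$

*Combining the covers.* Applying $P_{2s}$ to (6) and using (7),

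$$P_{t/2}B_2\subset\big(P_{2s}T_n+2^{-n}U\big)+5\cdot2^{-n}B_\infty.$$

Now $2^n\ge16e^L\ge 16R/(\epsilon\sqrt V)$. By (2), the class $\mathcal F_R$ is therefore covered by $|T_n|\,|U|$ balls of radius $\epsilon/2$ in $L^\infty$. Choose one member of $\mathcal F_R$ from each ball that meets it. The members of $\mathcal F_R$ are continuous, so this is an $\epsilon$-cover in the supremum norm. The logarithm of its size is at most

$$(12n+C)\,D(s)\le C\,L\cdot V(L/t)^{d/2},$$

which proves (5).

Finally, suppose that $\mu_1>0$. Put $s_*=\max\{s_0,\mu_1^{-1}\log4\}$, and multiply the function $D$ by $(s_*/s_0)^{d/2}$. Lemma 2 then holds for all $s>0$. For $s_0<s\le s_*$ we reuse the partition for $s_0$. For $s>s_*$ we have $P_sB_2\subset\frac14B_2$, and take $\Pi=0$ and $S=\{0\}$. The argument above now applies to every $t$. ■

Theorem 3 contains (1). For small $\epsilon$ we have $t\le s_0L$ and $L\le3\log(1/\epsilon)$, so (1) holds as $\epsilon\to0$ with a constant depending only on the dimension. Since $L\ge1$, the bound also holds for all $t\le s_0$ and all $\epsilon$ simultaneously, which gives the rate $O(t^{-d/2})$ at fixed $\epsilon$. Lafferty and Lebanon assume $\mu_1>0$, so in their setting every diffusion time is covered.

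If only the limit $\epsilon\to0$ at fixed $t$ is wanted, the proof can stop at (6). Taking $s=t/(4n)$ there and applying $P_{t/4}$ gives

$$P_{t/2}B_2\subset P_{t/4}T_n+2^{-n}\kappa_{t/4}B_\infty,$$

and $n=\log_2(1/\epsilon)+O(1)$ yields (1). The second iteration serves only to make the bound uniform in $t$.

Some dependence on $M$, in either the threshold or the constant, is unavoidable. Consider the flat cylinder formed by $[0,\pi]$ and a circle of length $\delta$, with Dirichlet conditions. The class contains $b\sqrt{2/V}\sin z_1$ for all $|b|\le Re^{-t/2}$. As $\delta\to0$ with $t$, $R$ and $\epsilon$ fixed, the covering number at a point with $z_1=\pi/2$ tends to infinity, while $VL^2/t$ tends to zero.

### 4.2 Rademacher Averages

The local Rademacher averages of a kernel class are controlled by $\widetilde\psi(r)^2=\sum_j\min\{r,\lambda_j\}$, where the $\lambda_j$ are the eigenvalues of the kernel (Mendelson, 2003). Here $\lambda_j=e^{-t\mu_j}$. Lemma 1 also yields the estimate of this quantity in Theorem 6 of Lafferty and Lebanon (2004).

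**Theorem 4** *If $0<r\le\frac14$ and $0<t\le s_0\log_4(1/r)$, then*

$$\widetilde\psi(r)^2\le C\,\frac{V}{t^{d/2}}\;r\log^{d/2}\frac1r. \tag{8}$$

*If $\mu_1>0$, then (8) holds for all $t>0$ with a constant depending only on $M$.*

**Proof** For $0<u\le r$, let $s=t/\log_4(1/u)\le s_0$. Then $\lambda_j>u$ exactly when $e^{-s\mu_j}>\frac14$. Every nonzero $f$ in the span of the corresponding eigenfunctions has $\|P_sf\|_2>\frac14\|f\|_2$, so $\Pi P_sf\ne0$ by (3). The dimension of this span is thus at most the rank of $\Pi$, which is at most $D(s)$. Hence

$$\widetilde\psi(r)^2=\int_0^r\#\{j:\lambda_j>u\}\,du\le\frac{CV}{t^{d/2}}\int_0^r\log^{d/2}\frac1u\,du.$$

Substituting $u=re^{-v}$ and using $\log(1/r)\ge1$ bounds the last integral by $r\log^{d/2}(1/r)\int_0^\infty(1+v)^{d/2}e^{-v}\,dv$, which proves (8). When $\mu_1>0$, the restriction on $s$ is removed as in the proof of Theorem 3. ■

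## 5 Discussion and Conclusion

We have derived the covering number bound for diffusion kernels from the Poincaré inequality on a cube, a count of integer vectors, and the basic properties of the heat equation. The proof explains the exponent $(d+2)/2$: there are about $L$ halvings, and each records a bounded number of bits per cell, on average, for about $V(L/t)^{d/2}$ cells.

A spectral proof must count eigenvalues, control the tail of the eigenfunction expansion pointwise, and cover an ellipsoid. None of these steps appears in the proof of Theorem 3. Moreover, the direct volume bound for a truncated expansion costs about $\log(R\max_xK_t(x,x)^{1/2}/\epsilon)$ per dimension, which introduces $\log(1/t)$ as $t\to0$. In our argument the size of the kernel affects only the number of terms taken from a convergent series. For closed manifolds and $t\le s_0$, this removes the restriction linking $t$ and $\epsilon$ in the upper bound of Castillo et al. (2014), which they attribute to their method of proof (Theorem 1 and Remark 3 of the arXiv version). Their lower bound shows that the order in (5) cannot be improved in general.

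Finally, curvature enters the first part of Theorem 3 only through the scale $s_0$ below which the manifold is nearly Euclidean. The bound therefore applies equally to compact smooth regions of the positively curved multinomial family and of the negatively curved spherical normal family, an extension that Lafferty and Lebanon anticipated.
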